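# A SQUARE LAW FOR THE ACCURACY OF TOTAL VARIATION MINIMIZATION IN SPARSE-VIEW TOMOGRAPHY OF COHERENT POLYGONAL IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of total variation (TV) reconstruction depends on the number of views for a class of piecewise constant images, in the continuous parallel-beam setting. The image is polygonal and *coherent*: collinear edges have the same bright side. Suppose that $m$ equally spaced projections are each known to within a tolerance $\sigma$ in $L^2$, and that $\Delta=m^{-2}+\sigma^{2/3}$ is small. We prove that every solution of the constrained TV model has error at most $C\Delta\log^{10}(1/\Delta)$, in a norm that measures the largest displacement or blur of an edge. Conversely, suppose that two edges cross, that the beams avoid their directions by an angle of order $1/m$, and that the noise is at most half the tolerance. Then every solution has error at least $c_\epsilon\Delta^{1+\epsilon}$. For such images and beams, with exact data, $n^{1/2+o(1)}$ views are therefore necessary and sufficient for accuracy $1/n$. For crossings of curved edges, as in the Shepp–Logan phantom, we show under the same condition on the beams that every solution loses total variation at least $c_\epsilon m^{-3-\epsilon}$.

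**Key words.** Total variation, sparse-view X-ray computed tomography, robust image reconstruction, Bregman distance, convergence rates.

**AMS subject classifications.** 44A12, 49Q20, 65R32, 92C55

## 1. Introduction

Reducing the number of views is a direct way to lower the dose in X-ray computed tomography (CT). Classical sampling theory predicts that $m$ views resolve details of size about $1/m$ [11, 13]. Total variation (TV) minimization does much better on piecewise constant images [4, 15], and many algorithms have been designed to carry it out. Our starting point is the paper of Chen and Xu [6], who proposed a linearized split Bregman iteration and reconstructed the Shepp–Logan phantom from 60 equally spaced views. They point out that the restricted isometry property may fail for a CT scanner, so that compressed sensing theory need not apply. This leaves open how accurate the solution of their model is.

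We study this question before discretization. Let $\Omega\subset\mathbb R^2$ be an open disc, let $X$ be the space of functions in $BV(\mathbb R^2)$ that vanish outside $\Omega$, and put

$$J(u)=|Du|(\mathbb R^2),\qquad P_\theta u(p)=\int_{\mathbb R}u(p\theta+y\theta^\perp)\,dy .$$

The *beam* of a view $\theta$ is the unoriented direction $\theta^\perp$. For a finite set $\Theta$ of unit vectors and data $g_\theta$, the model is

$$\min_{u\in X}J(u)\quad\text{subject to}\quad \|P_\theta u-g_\theta\|_2\le\sigma\quad(\theta\in\Theta). \tag{1.1}$$

By compactness, it has a solution whenever it is feasible. We measure errors in the Morrey norm

$$\|h\|_*=\sup_{x\in\mathbb R^2,\ r>0}\ \frac1r\int_{B(x,r)}|h| .$$

If an edge of unit contrast is displaced or blurred by $\delta$, even along a piece of length only $\delta$, the error is of order $\delta$ in this norm. The mean of $|h|$ over any pixel of side $1/n$ is at most $n\|h\|_*$.

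Earlier theory addresses different questions. For pixel images, recovery has been studied through phase transitions [8, 10]. In the continuous setting, the error estimates of [3, 5, 7] rest on a source condition. Holler and Wirth [9] prove exact recovery for anisotropic TV and Fourier data. The closest published rate in the number of views that we know is due to Alberti, Felisi, Santacesaria and Trapasso [1]. For wavelet $\ell_1$ minimization with random views and the larger class of cartoon-like images, they obtain an $L^2$ error $m^{-1/4}$, up to logarithms.

In this work, we prove that solutions of (1.1) with $m$ equally spaced views obey the law

$$\|u-f\|_*=\big(m^{-2}+\sigma^{2/3}\big)^{1+o(1)} .$$

The upper bound holds for every polygonal image $f$ whose collinear edges have the same bright side, with noise at most $\sigma$. The lower bound holds if, in addition, two edges cross, the beams avoid their directions by an angle of order $1/m$, and the noise is at most $\sigma/2$. The precise statement is Theorem 5.1.

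Thus TV improves the classical scale $1/m$ to $1/m^2$, and in general no further. The lower bound holds for one fixed image, such as two overlapping triangles. It contrasts with the fact that finitely many projections determine the vertices of a polygon [12], and with the logarithmic number of views suggested by counting gradient sparsity. Our results concern the continuous model. They do not contradict exact recovery in experiments whose data are generated from a pixel image.

The exponent has a simple origin. Blurring two crossing edges over a width $\delta$ saves total variation of order $\delta$. Restoring the measured projections costs only about $m^2\delta^2$. The blur is therefore profitable until $\delta\approx m^{-2}$. Most of our work goes into showing that no other perturbation does better.

Section 2 introduces the images and two tools. The upper and lower bounds are proved in Sections 3 and 4. Section 5 applies them to the constrained and penalized models and to the Shepp–Logan phantom. Section 6 concludes.

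## 2. Preliminaries

We use standard facts about $BV$ functions, including slicing [2]. In particular, for compactly supported $g\in BV(\mathbb R^2)$,

$$\max\Big\{\|P_\theta|g|\|_\infty,\ \|g\|_2,\ \int\frac{|g(x)|}{|x-x_0|}\,dx\Big\}\le J(g),\qquad \|g\|_*\le2\|P_\theta|g|\|_\infty . \tag{2.1}$$

Write $\langle p\rangle=(1+|p|^2)^{1/2}$. Fix an even function $b\in C_c^\infty(-1,1)$ with $0\le b\le1$ and $b=1$ on $[-\frac12,\frac12]$. Constants $c,C>0$ may depend on $f$ and $\Omega$, but not on the reconstruction, the number of views or the noise.

### 2.1. Piecewise constant images

An *image* is a function $f$ with compact support in $\Omega$ that is locally constant off finitely many smooth compact arcs, called edges. The edges meet only at their endpoints, which form the vertex set $V$, and they leave each vertex in distinct directions. Thus

$$Df=\sum_e a_e\nu_e\,\mathcal H^1|_e,\qquad a_e>0,$$

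where the unit normal $\nu_e$ points to the bright side. Put $d_V(x)=\operatorname{dist}(x,V)$.

The image is *polygonal* if its edges are segments. A polygonal image is *coherent* if any two edges on a common line have the same $\nu_e$. For example, a linear combination of indicator functions of polygons is coherent if no two sides are collinear. The polygons may overlap.

The image has a *crossing* at $x_0$ if near $x_0$

$$f=a_0+a_1\mathbf 1_{A_1}+a_2\mathbf 1_{A_2},\qquad a_1a_2\neq0, \tag{2.2}$$

where $\partial A_1$ and $\partial A_2$ are smooth arcs meeting transversally at $x_0$. The crossing is *straight* if both arcs are segments.

### 2.2. A calibration and its Bregman distance

Along an edge $e$ of length $|e|$, use arclength $s$ and the signed distance $t$ in the direction $\nu_e$. Put

$$d_e(s)=s(|e|-s)/|e|,\qquad N_e(\kappa)=\{0<s<|e|,\ |t|<\kappa d_e(s)\}.$$

Fix $\kappa$ so small that the closures of the sets $N_e(4\kappa)$ lie in $\Omega$ and meet only at common endpoints. Define $z=b(t/(\kappa d_e(s)))\nu_e$ on $N_e(\kappa)$, and $z=0$ elsewhere. Then $|z|\le1$, the field $z$ is smooth off $V$, and $|\nabla^nz|\le C_nd_V^{-n}$.

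For $u\in X$ let

$$h=u-f,\qquad E=J(u)-\int z\cdot Du\ \ge0 .$$

Since $\int z\cdot Df=J(f)$, the number $E$ is a Bregman distance from $u$ to $f$. Its use as an error measure goes back to [3].

For small $r$ put $z^r=\big(1-\sum_{v\in V}b(|x-v|/r)\big)z$. We have $\int z^r\cdot Df\ge J(f)-Cr$, and

$$1-\lambda\xi\ge\tfrac12(1-\xi)\qquad(0\le\lambda\le1,\ |\xi|\le1). \tag{2.3}$$

Hence $J(u)-\int z^r\cdot Du\ge E/2$, which gives

$$\tfrac12E+J(f)-J(u)\le Cr+\Big|\int z^r\cdot Dh\Big| . \tag{2.4}$$

**LEMMA 2.1.** *Let $f$ be an image and $u\in X$. If $J(u)\le J(f)-\delta$ with $\delta>0$ small, then $\|u-f\|_*\ge c\delta/\log(1/\delta)$.*

*Proof.* We have $|\operatorname{div}z^r|\le C/(r+d_V)$. Integrating by parts and summing over dyadic annuli bounds the last term of (2.4) by $C\log(1/r)\|h\|_*$. Take $r$ to be a small multiple of $\delta$. ∎

### 2.3. Filtered back-projection with finitely many views

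Let $\gamma$ be small. Let $\theta_1,\theta_2,\dots$ be unit vectors whose consecutive angular gaps, modulo $\pi$, lie between $\gamma$ and $C\gamma$. Put

$$w(x)=\min\Big\{1,\sum_j\langle x\cdot\theta_j\rangle^{-2}\Big\},\qquad [\psi]=\sup_{|I|\ge\gamma^2}\frac1{|I|}\int_I|\psi|,$$

where $I$ runs over intervals. Note that $[\psi]\le\min\{\|\psi\|_\infty,\|\psi\|_2/\gamma\}$.

**LEMMA 2.2.** *Let $\omega$ be smooth and supported in $B(0,6)$. Let $\gamma\le\beta\le1$ and $r\ge\gamma^2$. In orthonormal coordinates $(s,t)$ centered at $x_0$, put $\omega_r=\omega(\beta s/r,t/r)$. There is a smooth function $\tilde\omega_r$ such that*

$$|\omega_r-\tilde\omega_r|+r|\nabla(\omega_r-\tilde\omega_r)|\le\frac{C\gamma}{\beta}\,w\Big(\frac{x-x_0}r\Big) \tag{2.5}$$

*and, for every $g\in X$,*

$$\Big|\int g\tilde\omega_r\Big|+r\Big|\int g\nabla\tilde\omega_r\Big|\le Cr\log(2/\beta)\max_j[P_{\theta_j}g]. \tag{2.6}$$

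*The constant depends on $\omega$ only through $\|\omega\|_{C^6}$.*

*Proof.* The filtered back-projection formula [13] reads

$$\omega(x)=\int_0^\pi\rho(\theta,x\cdot\theta)\,d\theta,\qquad \rho(\theta,p)=\frac1{4\pi^2}\int_{\mathbb R}|\xi|\hat\omega(\xi\theta)e^{i\xi p}\,d\xi .$$

Two integrations by parts give $|\partial_p^n\rho|\le C\langle p\rangle^{-2}$ for $n\le2$.

Write $\theta=(\theta_s,\theta_t)$ and $(\theta_s/\beta,\theta_t)=q\theta'$ with $|\theta'|=1$, so that $q\ge1$. For $\omega_1=\omega(\beta s,t)$, the function $\rho$ is replaced by $\rho_\beta(\theta,p)=\beta^{-1}q^{-2}\rho(\theta',p/q)$. Therefore

$$|\partial_p^n\rho_\beta|\le C\beta^{-1}q^{-2}\langle p/q\rangle^{-2}\le C\beta^{-1}\langle p\rangle^{-2}\qquad(n\le2). \tag{2.7}$$

Partition the directions modulo $\pi$ into arcs $I_j\ni\theta_j$ of length at most $C\gamma$. Define

$$\tilde\omega(x)=\sum_j\int_{I_j}\rho_\beta(\theta,x\cdot\theta_j)\,d\theta,\qquad \tilde\omega_r(x)=\tilde\omega\Big(\frac{x-x_0}r\Big).$$

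The first inequality in (2.7) and $\int_0^\pi(\beta q)^{-1}d\theta\le C\log(2/\beta)$ give (2.6).

For (2.5) we may take $r=1$ and $x_0=0$. By (2.7),

$$|\omega_1(x)-\tilde\omega(x)|\le\frac{C\gamma}\beta\int_0^\pi\langle x\cdot\vartheta\rangle^{-2}|x\cdot\vartheta^\perp|\,d\vartheta\le\frac{C\gamma}\beta .$$

The same bound holds for the gradients, since replacing the factor $\theta$ by $\theta_j$ costs at most $C\gamma/\beta$. On the support of $\omega_1$ we have $|x|\le6/\gamma$, so $|x\cdot\theta_j|\le C$ for some $j$, and $w\ge c$. Off the support we also use $|\tilde\omega|+|\nabla\tilde\omega|\le C\gamma\beta^{-1}\sum_j\langle x\cdot\theta_j\rangle^{-2}$. This proves (2.5). ∎

## 3. The upper bound

The following theorem does not require $u$ to be a minimizer. It applies to the output of any algorithm that meets (3.1).

**THEOREM 3.1.** *Let $f$ be a coherent polygonal image. There are $C,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $L=\log(1/\gamma)$. Suppose that every direction makes an angle at most $\gamma$ with some beam of $\Theta$. If $u\in X$ satisfies*

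$$J(u)\le J(f)+\gamma^2,\qquad \|P_\theta(u-f)\|_2\le\gamma^3\quad(\theta\in\Theta), \tag{3.1}$$

*then*

$$\|u-f\|_*+\|u-f\|_2^2\le CL^{10}\gamma^2,\qquad J(f)-J(u)\le CL^6\gamma^2 .$$

These hypotheses are assumed throughout the section. They imply $[P_\theta h]\le\gamma^2$ for $\theta\in\Theta$.

Let $\mathcal L$ be the finite set of lines that contain an edge. Among the views whose beams make angles at least $10\gamma$ with all these lines, choose a maximal $\gamma$-separated family $\{\theta_j\}$. Its gaps are at most $C\gamma$. Lemma 2.2 is always used with this family.

### 3.1. Splitting the error

For $\ell\in\mathcal L$, let $\chi_\ell=b(t/(4\kappa d_e(s)))$ on $N_e(4\kappa)$ for each edge $e\subset\ell$, and $\chi_\ell=0$ elsewhere. Write

$$h=h_0+\sum_{\ell\in\mathcal L}k_\ell,\qquad k_\ell=\chi_\ell h .$$

We take $\kappa$ and an angle $\alpha_0>0$ so small that the following holds: a line that makes angles less than $\alpha_0$ with two distinct lines $\ell,\ell'\in\mathcal L$ does not meet both $\operatorname{supp}\chi_\ell$ and $\operatorname{supp}\chi_{\ell'}$.

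Let $G=\Omega\setminus\bigcup_e\overline{N_e(\kappa)}$, and define

$$B=E+\gamma^2+\int_G\frac{|h|}{d_V},\qquad W=\max_{\ell}\ \sup_\theta\|P_\theta|k_\ell|\|_\infty,\qquad M=B+W .$$

The supremum is over all unit vectors $\theta$ whose beam makes an angle at least $\alpha_0$ with $\ell$.

The gradient of $\chi_\ell$ vanishes a.e. outside $G$ and is bounded by $C/d_V$. The product rule for $\chi_\ell h$ remains valid at the vertices, because $h\in L^2$ implies $r^{-1}\int_{B(v,r)}|h|\to0$. Thus $k_\ell\in BV$, and $M$ is finite by (2.1). Where $\sum\chi_\ell\ne1$, both $z$ and $Df$ vanish. Consequently

$$J(h_0)\le CB,\qquad \|h\|_1+\|h\|_*\le CM . \tag{3.2}$$

**LEMMA 3.2.** *We have*

$$B\le C(E+\gamma^2+\gamma M),\qquad [P_\theta k_\ell]\le CM\quad(\theta\in\Theta,\ \ell\in\mathcal L). \tag{3.3}$$

*Proof.* The set $G$ has finitely many components $G_i$, each a connected finite union of Lipschitz domains. Choose $\omega_i\in C_c^\infty(G_i)$ with integral one. Since $|Dh|(G)\le E$, the Poincaré inequality, extension from each Lipschitz piece, and (2.1) give

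$$\int_G\frac{|h|}{d_V}\le CE+C\sum_i\Big|\int h\omega_i\Big| .$$

By Lemma 2.2 with $\beta=1$ and fixed $r$, each integral on the right is at most $C(\gamma^2+\gamma\|h\|_1)$. With (3.2), this proves the first bound.

If the beam of $\theta$ makes an angle at least $\alpha_0$ with $\ell$, then $|P_\theta k_\ell|\le W$. Otherwise, the choice of $\alpha_0$ gives $|P_\theta k_\ell|\le|P_\theta h|+J(h_0)+CW$ on the lines that meet $\operatorname{supp}\chi_\ell$. This proves the second bound. ∎

Fix $\ell$ and write $k=k_\ell$. Use coordinates in which $\ell=\{t=0\}$ and $t$ increases in the direction $\nu$ of the common normal of its edges. This is where coherence is used. Let $a(s)\ge0$ be the jump of $f$ along $\ell$, and consider the vector measure

$$Y=Dk+a\nu\,\mathcal H^1|_\ell=\chi_\ell Du+h\nabla\chi_\ell\,dx .$$

By (2.3), the nonnegative measure $|Y|-\nu\cdot Y$ has mass at most $CB$. We record three consequences.

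First, let $n(s)$ be the negative variation of $t\mapsto a(s)\mathbf 1_{t>0}+k(s,t)$. This function runs from $0$ to $a(s)$, so it lies between $-n(s)$ and $a(s)+n(s)$. Hence

$$\int n\,ds\le CB,\qquad |k|\le C+n(s),\qquad |k|\le-\operatorname{sgn}(t)\,k+2n(s). \tag{3.4}$$

Second, integration by parts gives, for smooth compactly supported $0\le\varphi\le1$,

$$\int\varphi\,d|Y|\le CB+\int|\partial_t\varphi||k|+C\int\varphi(s,0)\,ds . \tag{3.5}$$

Third, a unit vector $y$ satisfies $y_s^2\le2(1-y_t)$. The Cauchy–Schwarz inequality therefore gives, for Borel sets $Q$,

$$|D_sk|(Q)\le C\sqrt{B\,|Y|(Q)},\qquad\text{and}\qquad |Y|(\mathbb R^2)\le C(1+B). \tag{3.6}$$

### 3.2. Estimates along one line

By (3.4), $k$ has essentially one sign on each side of $\ell$. We test it against a function with the matching signs, built from two beams nearly parallel to $\ell$.

**LEMMA 3.3.** *For every $s_0\in\mathbb R$ and $T\ge\gamma$,*

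$$\int_{\{3\gamma|s-s_0|<|t|<T\}}|k|\le CTM . \tag{3.7}$$

*Proof.* Let $d$ be the diameter of $\Omega$. We may assume that $s_0$ lies in the projection of $\overline\Omega$ on $\ell$, since moving it to the nearest such point only enlarges the integral. Choose beams of $\Theta$ with slopes $c_+\in[0,3\gamma]$ and $c_-\in[-3\gamma,0]$. Let $\psi(p)=\operatorname{sgn}(p)$ for $|p|\le T+6\gamma d$, and $\psi=0$ otherwise. Put

$$\eta=\psi\big(t-c_+(s-s_0)\big)+\psi\big(t-c_-(s-s_0)\big).$$

By (3.3), $|\int\eta k|\le CTM$.

We claim that $\operatorname{sgn}(t)\eta\ge0$ when $|s-s_0|\le d$. Let $t>0$. If one argument of $\psi$ is negative, then $t<3\gamma d$. The other argument then lies in $(0,6\gamma d)$, so its term equals $1$. The case $t<0$ is symmetric.

For $|s-s_0|\le d$, we also have $|\eta|=2$ on the set in (3.7), and $\eta=0$ when $|t|>CT$. Thus (3.4) gives

$$\int|\eta||k|\le-\int\eta k+CTB\le CTM. \qquad ∎$$

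Split $k=k'+k''$, where $k'=b(t/\gamma)k$.

**LEMMA 3.4.** *For every interval $I$ and every $r\ge\gamma/20$,*

$$\int_{I\times\mathbb R}|k'|\le C\gamma\big(|I|\sqrt M+M\big), \tag{3.8}$$

$$\int_{\{r/2\le|t|\le4r\}}|k|\le CrM,\qquad J(k'')\le CLM . \tag{3.9}$$

*Proof.* We may assume $0<|I|\le C$. Let $y=\min\{|I|,\sqrt M\}$, and cover $I$ by at most $2|I|/y$ intervals of length $y$. Apply (3.7) with $T=\gamma$ at their centers, and use (3.4) where $|t|\le3\gamma y$. The integral in (3.8) is then at most $C\gamma(M|I|/y+y|I|+yB)$, which proves (3.8).

The part of $\Omega$ where $r/2\le|t|\le4r$ is covered by boundedly many sets of the form in (3.7), with $T\le Cr$. This gives the first bound in (3.9). By (3.5), it follows that $|Dk|(\{r\le|t|\le2r\})\le CM$. Sum over the $O(L)$ dyadic scales above $\gamma/2$. The derivative of the cutoff adds at most $CM$, so $J(k'')\le CLM$. ∎

The next lemma controls the streaks left by Lemma 2.2.

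**LEMMA 3.5.** *If $x_0\in\ell\cup V$ and $r>0$, then*

$$\frac\gamma r\int|k'(x)|\,w\Big(\frac{x-x_0}r\Big)dx\le C\Big(\gamma\sqrt M+\gamma M+\frac{\gamma^2M}r\Big). \tag{3.10}$$

*Proof.* Suppose first that $x_0=(s_0,0)\in\ell$. By (3.7) and $w\le1$, the set $\{|t|>3\gamma|s-s_0|\}$ contributes at most $C\gamma^2M/r$. Let $\alpha_j\ge10\gamma$ be the angle between beam $j$ and $\ell$. On the complementary set,

$$|(x-x_0)\cdot\theta_j|\ge(\sin\alpha_j-3\gamma)|s-s_0|\ge\tfrac13\alpha_j|s-s_0| .$$

Since $\sum_j\alpha_j^{-2}\le C\gamma^{-2}$, the weight there is at most $C\langle\gamma(s-s_0)/r\rangle^{-2}$. Summing (3.8) over intervals of length $r/\gamma$ proves (3.10).

Now let $x_0\in V\setminus\ell$. If $r\ge\gamma$, use $w\le1$ and the bound $\|k'\|_1\le C\gamma(\sqrt M+M)$ from (3.8).

If $r<\gamma$, fix $|t|\le\gamma$. For bounded $s$, the distance $|x-x_0|$ is of order one, and so is the speed at which the direction of $x-x_0$ turns as $s$ varies. Because the beams are $\gamma$-separated, the integral of the weight over an $s$-interval of length $\gamma$ is at most $C\sum_{i\ge0}r(1+i)^{-2}\le Cr$. On each such interval, bound $|k'|$ by its mean plus its variation. Integrating in $t$ bounds the left side of (3.10) by

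$$C\big(\|k'\|_1+\gamma|D_sk|(\mathbb R^2)\big).$$

By (3.6) and (3.8), this is at most $C\gamma(\sqrt M+M)$. ∎

We can now bound the error by the Bregman distance.

**LEMMA 3.6.** *We have $M\le CL^4(E+\gamma^2)$.*

*Proof.* Let $\beta\ge\gamma$ be small, to be chosen below, and let $r_0=\gamma^2/\beta$. For $s_0\in\mathbb R$ and $r\ge r_0$ put

$$S_r=\frac1r\int_{\{|s-s_0|\le2r/\beta,\ r/2\le|t|\le4r\}}|k| .$$

We first show that

$$S_r\le C\big(L^2M+\gamma^2/\beta^2\big). \tag{3.11}$$

For $r\ge\gamma/20$ this follows from (3.9). For smaller $r$, take $\omega=-\operatorname{sgn}(t)\varphi$. Here $\varphi\ge0$ is smooth, equals one on $\{|s|\le2,\ \frac12\le|t|\le4\}$, and is supported in $\{|s|\le3,\ \frac14\le|t|\le5\}$.

Apply Lemma 2.2 at $x_0=(s_0,0)$. On the support of $\omega_r$ we have $k=k'$, so (3.4) gives $rS_r\le\int k'\omega_r+CrB$. Also $[P_{\theta_j}k']\le CLM$, by (3.3), (3.9) and (2.1). Lemmas 2.2 and 3.5 yield

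$$S_r\le CL^2M+\frac C\beta\Big(\gamma\sqrt M+\frac{\gamma^2M}r\Big).$$

Since $r\ge\gamma^2/\beta$, this implies (3.11).

Now consider a line through $(s_0,0)$ that makes an angle at least $\alpha_0$ with $\ell$. For small $\beta$, its part with $r\le|t|\le2r$ lies in

$$Q_r=\{|s-s_0|\le r/\beta,\ r\le|t|\le2r\}.$$

By (3.5), $|Y|(Q_r)\le C(B+S_r)$. On each horizontal section of $Q_r$, bound $|k|$ by its mean plus its variation. For almost every line of the given direction, the integral of $|k|$ over this part is at most

$$C\big(\beta S_r+|D_sk|(Q_r)\big)\le C\Big(\beta S_r+\sqrt{B(B+S_r)}\Big)\le C\big(\beta L^2M+B/\beta\big).$$

Here we used (3.6), (3.11) and $\gamma^2\le B$.

The part of the line with $|t|\le r_0$ lies in a square of side $Cr_0$. The same argument, with (3.4) and (3.5), bounds its contribution by $C(r_0+B)\le CB/\beta$. Summing over $O(L)$ dyadic scales gives

$$W\le C_1\big(\beta L^3M+LB/\beta\big),$$

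with $C_1$ independent of $\beta$. Choose $\beta=(2C_1L^3)^{-1}$, which is admissible for small $\gamma_0$. Then $M\le CL^4B$. Insert (3.3) and absorb the term $CL^4\gamma M$. ∎

### 3.3. Proof of Theorem 3.1

It remains to bound $E$. Fix a small radius $r_*$, and let $r_1=2^{-N}r_*\ge\gamma^2$. Write

$$z^{r_1}=z^{r_*}+\sum_{v\in V}\sum_{r}z_{v,r},\qquad z_{v,r}=\Big(b\Big(\frac{|x-v|}{2r}\Big)-b\Big(\frac{|x-v|}r\Big)\Big)z,$$

where $r=r_1,2r_1,\dots,r_*/2$. Integration by parts and Lemma 2.2 give $|\int z^{r_*}\cdot Dh|\le C(\gamma^2+\gamma M)$.

The fields $z_{v,r}(v+r\,\cdot)$ are uniformly smooth and supported in $B(0,2)$. Apply Lemma 2.2 to their components with $\beta=1$, and obtain fields $\tilde z_{v,r}$. By (2.6), $|\int\tilde z_{v,r}\cdot Dh|\le C\gamma^2$.

To treat $z_{v,r}-\tilde z_{v,r}$, write $h=(h_0+\sum k_\ell'')+\sum k_\ell'$. The first part has total variation at most $CLM$, so it contributes at most $C\gamma LM$. For the second part, integrate by parts and use (2.5) and Lemma 3.5. Altogether,

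$$\Big|\int z_{v,r}\cdot Dh\Big|\le C\Big(\gamma^2+\gamma LM+\gamma\sqrt M+\frac{\gamma^2M}r\Big).$$

Sum over $v$ and $r$, and use (2.4) and Lemma 3.6. With $F=E+\gamma^2$, we obtain

$$\tfrac12E+J(f)-J(u)\le C\Big(r_1+L\gamma^2+\gamma L^6F+\gamma L^3\sqrt F+\frac{L^4\gamma^2}{r_1}F\Big).$$

Choose $r_1$ between $C_2L^4\gamma^2$ and $2C_2L^4\gamma^2$, with $C_2$ large. For small $\gamma$, Young's inequality bounds the right side by $F/4+CL^6\gamma^2$. Hence

$$\tfrac14E+J(f)-J(u)\le CL^6\gamma^2 .$$

This proves the bound on $J(f)-J(u)$. By (3.1), it also gives $E\le CL^6\gamma^2$, and therefore $M\le CL^{10}\gamma^2$. The bound on $\|h\|_*$ follows from (3.2).

Finally, $\|h_0\|_2\le CB$, and (3.4) gives $\|k_\ell\|_2^2\le\int(C+n)|k_\ell|\le C(1+B)W$. Thus $\|h\|_2^2\le CM$. ∎

## 4. The lower bound

We first show how to turn a perturbation into one that no view can see. Constructing such functions by differentiating along the beams is classical [13, 16]. What we need is a nearly optimal dependence on $m$.

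**LEMMA 4.1.** *Fix $c_0,R,\epsilon>0$. Let $\theta_1,\dots,\theta_m$ make angles at least $c_0/m$ with each other modulo $\pi$, and let $m$ be large. Suppose that $k\in BV$ is supported in $B(x_0,R)$ and that $k=\operatorname{div}\mathbf q$ with $\mathbf q\in L^1$. Then there is $\tilde k$, supported in $B(x_0,3R)$, such that $P_{\theta_j}\tilde k=0$ for all $j$ and*

$$J(\tilde k-k)\le Cm^\epsilon\Big(m^2\|\mathbf q\|_1+\sum_j\operatorname{Var}(P_{\theta_j}k)\Big),\qquad C=C(c_0,R,\epsilon).$$

*Proof.* Take $x_0=0$. We remove the low frequencies of $k$, and then cancel the remaining projections one at a time.

Let $\zeta_0\ge0$ be a nonzero smooth radial function supported in $B(0,\frac12)$. Let $\mathcal G\ge0$ be the Bessel kernel with $\hat{\mathcal G}=\langle\xi\rangle^{-N}$, where $N$ is large. Normalize $(\zeta_0*\zeta_0)\mathcal G$ to a probability density $\phi$. Then $\hat\phi$ is the convolution of $\langle\xi\rangle^{-N}$ with a nonnegative Schwartz function. Consequently

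$$0<\hat\phi\le\min\{1,C\langle\xi\rangle^{-N}\},\qquad |\nabla\hat\phi|+|\nabla^2\hat\phi|\le C\hat\phi,\qquad 1-\hat\phi\le|\xi|^2/2 .$$

Put $H=(1-\hat\phi)^m$ and $\Lambda=m\log^3m$. Define the radial kernel $K$ by $\hat K(\xi)=1-H(\xi/\Lambda)$. Its support has radius at most $m/\Lambda\le R$. The function $1-H$ and its derivatives up to order two are bounded by $C\min\{1,m\hat\phi\}$. Since $\|g\|_1\le C\|\hat g\|_{W^{2,2}}$ in the plane,

$$\|K\|_1+\Lambda^{-2}\|\nabla^2K\|_1\le Cm^{3/N}. \tag{4.1}$$

In particular, $J(K*k)\le Cm^{3/N}\Lambda^2\|\mathbf q\|_1$.

Regard $H$ as an even function on $\mathbb R$. For $1\le n\le m-1$, the function $H(\xi)/\xi^n$ has $W^{1,2}$ norm at most $Cn$. Indeed, for $|\xi|\le1$ use $1-\hat\phi\le\xi^2/2$, and for $|\xi|\ge1$ use $|H|+|H'|\le C$. Its inverse Fourier transform therefore has $L^1$ norm at most $Cn$.

The function $F_{j,0}=P_{\theta_j}(k-K*k)$ is supported in $[-2R,2R]$, and its moments of order less than $2m$ vanish. Its successive primitives $F_{j,n}$, $n\le m-1$, are supported in the same interval. By the preceding bounds,

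$$\operatorname{Var}(F_{j,n})\le Cm^{3/N}(n+1)\Lambda^{-n}\operatorname{Var}(P_{\theta_j}k). \tag{4.2}$$

Choose a smooth probability density $\chi$ on $[-R,R]$ with $\|\chi^{(n)}\|_1\le n!\,(C\log m)^n$ for $n\le m$. One is obtained by convolving a narrow smooth density with the centered uniform densities of widths $R/(i(1+\log m))$, $1\le i\le m$.

In the coordinates $p=x\cdot\theta_j$ and $y=x\cdot\theta_j^\perp$, a derivative along beam $i\ne j$ is $\partial_p+c_{ij}\partial_y$. The separation of the views gives $\sum_{i\ne j}|c_{ij}|\le Cm\log m$. Define

$$v_j=\prod_{i\ne j}(\partial_p+c_{ij}\partial_y)\big(F_{j,m-1}(p)\chi(y)\big)=\sum_{n=0}^{m-1}e_{j,n}F_{j,n}(p)\chi^{(n)}(y).$$

Here $e_{j,0}=1$ and $|e_{j,n}|\le(Cm\log m)^n/n!$. The first expression shows that $P_{\theta_i}v_j=0$ for $i\ne j$. The second shows that $P_{\theta_j}v_j=F_{j,0}$. By (4.2),

$$J(v_j)\le Cm^{3/N}\log m\,\operatorname{Var}(P_{\theta_j}k)\sum_{n\ge0}(n+1)^2\Big(\frac{Cm\log^2m}\Lambda\Big)^n .$$

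The series is bounded for large $m$. Take $\tilde k=k-K*k-\sum_jv_j$ and $N>3+3/\epsilon$. ∎

**THEOREM 4.2.** *Suppose that the image $f$ has a crossing, and fix $c_0,\epsilon>0$.*

*(i) Let $\Theta$ consist of $m$ views whose beams make angles at least $c_0/m$ with each other and with both tangents at the crossing. For large $m$ there is $u\in X$ with $P_\theta u=P_\theta f$ for all $\theta\in\Theta$ and*

$$J(f)-J(u)\ge\begin{cases}c\,m^{-2-\epsilon}&\text{if the crossing is straight},\\ c\,m^{-3-\epsilon}&\text{in general},\end{cases}$$

*where $c$ may depend on $c_0$ and $\epsilon$.*

*(ii) For small $\sigma>0$ there is $u\in X$ with $\|P_\theta(u-f)\|_2\le\sigma/2$ for every direction $\theta$, and $J(f)-J(u)\ge c\sigma^{2/3}$.*

*Proof.* Choose a small $R$ such that $B(x_0,3R)\subset\Omega$ and (2.2) holds there. For each $i=1,2$, take orthonormal coordinates centered at $x_0$ in which $A_i=\{t>\varphi(s)\}$ and $\varphi(0)=\varphi'(0)=0$. For $0<\delta\le\tau\le R/4$ put

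$$\varphi_y(s)=\varphi(s)+y\delta\,b(s/\tau),\qquad k_i=\frac12\int_{-1}^1\big(\mathbf 1_{t>\varphi_y(s)}-\mathbf 1_{t>\varphi(s)}\big)\,dy .$$

Let $k=a_1k_1+a_2k_2$. Adding $k$ to $f$ blurs both edges to width $\delta$ along a length $\tau$.

By convexity, the total variation of $\mathbf 1_{A_i}+k_i$ in $B(x_0,R)$ is at most the average length of the graphs of $\varphi_y$. The term linear in $y$ averages to zero, so this exceeds the original length by at most $C\delta^2/\tau$.

In $B(x_0,\delta/4)$ we have $\mathbf 1_{A_i}+k_i=\frac12+(t-\varphi(s))/(2\delta)$. The two gradients there have size of order $1/\delta$ and are uniformly transversal. The triangle inequality for their weighted sum therefore has slack at least $c/\delta$ on this disc. Hence

$$J(f+k)\le J(f)-c_1\delta+C\delta^2/\tau . \tag{4.3}$$

For (ii), let $\tau$ be a large fixed multiple of $\delta$. Then $J(f+k)\le J(f)-c_1\delta/2$. The function $k$ is bounded and supported in a disc of radius $C\delta$, so $\|P_\theta k\|_2\le C\delta^{3/2}$. Take $\delta=c\sigma^{2/3}$.

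For (i), let $\tau=R/4$ if the crossing is straight. Otherwise let $\tau=c_2/m$ with $c_2$ small. Assume $\delta\le\tau m^{-2}$. Since $\int k_i\,dt=0$, integration in $t$ gives $k=\operatorname{div}\mathbf q$ with $\|\mathbf q\|_1\le C\delta^2\tau$.

Fix $i$ and $\theta=(\theta_s,\theta_t)\in\Theta$, and put $\alpha=|\theta_s|\ge c/m$. The detector coordinate along the graph of $\varphi_y$ is $p_y(s)=\theta_ss+\theta_t\varphi_y(s)$. For $|s|\le\tau$ and large $m$, our choices ensure that

$$|p_y'|\ge\alpha/2,\qquad |p_y^{(n)}|\le C\alpha\tau^{1-n}\quad(n=1,2,3).$$

Let $\Psi_y=P_\theta(\mathbf 1_{t>\varphi_y}-\mathbf 1_{t>\varphi})$. At the detector point $p=p_y(s)$,

$$\partial_y\Psi_y=U:=-\frac{\delta\,b(s/\tau)}{|p_y'(s)|},\qquad \partial_y^2\Psi_y=U_1:=\partial_yU-\frac{\theta_t\delta\,b(s/\tau)}{p_y'(s)}\,\partial_sU .$$

Differentiation gives $|\partial_sU_1|\le C\delta^2/(\alpha^2\tau^2)$. Since $p_y$ is monotone and $U_1$ vanishes near $s=\pm\tau$, we have $\operatorname{Var}(\partial_y^2\Psi_y)\le C\delta^2/(\alpha^2\tau)$. Apply Taylor's formula in $y$. The linear term again averages to zero, so

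$$\operatorname{Var}(P_\theta k_i)\le C\delta^2/(\alpha^2\tau).$$

By the separation hypotheses, the sum of $\alpha^{-2}$ over the views is at most $Cm^2$. Lemma 4.1 and (4.3) now give

$$J(f+\tilde k)\le J(f)-c_1\delta+Cm^{2+\epsilon}\delta^2/\tau .$$

Take $\delta$ to be a small multiple of $\tau m^{-2-\epsilon}$, and $u=f+\tilde k$. ∎

## 5. Applications to the reconstruction models

In this section $\Theta$ consists of $m$ views with equal spacing $\pi/m$ and any starting angle.

### 5.1. The constrained model

**THEOREM 5.1.** *Let $f$ be a coherent polygonal image, let $\sigma\ge0$, and put $\Delta=m^{-2}+\sigma^{2/3}$. Let $u$ be any solution of (1.1).*

*(i) If $\|P_\theta f-g_\theta\|_2\le\sigma$ for all $\theta\in\Theta$ and $\Delta$ is small, then*

$$\|u-f\|_*+\|u-f\|_2^2+J(f)-J(u)\le C\Delta\log^{10}(1/\Delta).$$

*(ii) Fix $c_0,\epsilon>0$. Suppose that $f$ has a crossing whose two directions make angles at least $c_0/m$ with every beam, and that $\|P_\theta f-g_\theta\|_2\le\sigma/2$ for all $\theta\in\Theta$. If $\Delta$ is small, then*

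$$\min\big\{\|u-f\|_*,\ J(f)-J(u)\big\}\ge c\,\Delta^{1+\epsilon}.$$

*The constants and the smallness thresholds depend only on $f$ and $\Omega$, and in (ii) also on $c_0$ and $\epsilon$.*

*Proof.* In (i), $f$ is feasible, so $J(u)\le J(f)$ and $\|P_\theta(u-f)\|_2\le2\sigma$. Apply Theorem 3.1 with $\gamma=\max\{\pi/m,(2\sigma)^{1/3}\}$.

In (ii), the competitors of Theorem 4.2 are feasible. Hence $J(f)-J(u)\ge c\max\{m^{-2-\epsilon},\sigma^{2/3}\}\ge c\Delta^{1+\epsilon/2}$. Lemma 2.1 completes the proof. ∎

**REMARK 5.2.** For each $m$, the condition on the beams in (ii) excludes at most a fraction $4c_0/\pi$ of the starting angles. Under the hypotheses of (ii), increasing the number of views beyond $\sigma^{-1/3}$ does not improve the exponent of the error.

### 5.2. The penalized model

The algorithm of [6] is designed for a discrete version of

$$\min_{u\in X}\ J(u)+\frac\lambda2\sum_{\theta\in\Theta}\|P_\theta u-g_\theta\|_2^2 . \tag{5.1}$$

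The choice of $\lambda$ is left aside there. Our estimates give a rule for the continuous model.

**COROLLARY 5.3.** *Let $f$ be a coherent polygonal image with $\sum_\theta\|P_\theta f-g_\theta\|_2^2\le\sigma^2$. Suppose that $\gamma=\max\{\pi/m,\sigma^{1/3}\}$ is small. For $\lambda=\gamma^{-4}$, every solution of (5.1) satisfies*

$$\|u-f\|_*\le C\gamma^2\log^{13}(1/\gamma).$$

*If the data are exact, the crossing hypothesis of Theorem 5.1(ii) holds, and $m$ is large, then $\|u-f\|_*\ge c\,m^{-2-\epsilon}$ for every $\lambda>0$ and every solution $u$.*

*Proof.* Let $\varrho^2=\sum_\theta\|P_\theta u-g_\theta\|_2^2$ and $L=\log(1/\gamma)$. Comparison with $f$ gives

$$J(u)\le J(f)+\gamma^2/2,\qquad \varrho^2\le2\gamma^4\big(J(f)-J(u)\big)+\gamma^6 .$$

In particular, $\gamma_1=\max\{\gamma,(\varrho+\sigma)^{1/3}\}$ is small, and Theorem 3.1 applies with $\gamma_1$. Its bound on $J(f)-J(u)$ yields $\gamma_1^6\le CL^6\gamma^4\gamma_1^2$, that is, $\gamma_1^2\le CL^3\gamma^2$. The upper bound follows.

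For the lower bound, compare $u$ with the competitor of Theorem 4.2(i), using $\epsilon/2$, and apply Lemma 2.1. ∎

### 5.3. The Shepp–Logan phantom

The phantom [14] contains an ellipse with center $(0,0.35)$ and semi-axes $0.21$ and $0.25$. It also contains a circle of radius $0.046$ centered at the lowest point of that ellipse. The distance from this point has nonzero derivative along either lower quarter of the ellipse, so the two curves cross transversally. They do so near $(\pm0.046,0.106)$, away from the other edges.

Theorem 4.2(i) therefore applies. Suppose that the beams avoid the two tangents at one of these points by $c_0/m$, that the phantom is feasible, and that $m$ is large. Then every solution of (1.1) satisfies

$$J(u)\le J(f)-c\,m^{-3-\epsilon}.$$

For these views the continuous phantom is not a solution, even with exact data, and the minimum value converges at most algebraically.

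## 6. Conclusions

For coherent polygonal images, TV reconstruction from $m$ equally spaced views has error at most $m^{-2}+\sigma^{2/3}$, up to logarithms. Both exponents are attained by every such image with a crossing, provided that the beams avoid the crossing directions by an angle of order $1/m$ and the noise is at most half the tolerance. The limit comes from the model itself, so a more accurate solver cannot remove it.

We have not proved an upper bound for curved edges, or for collinear edges of opposite polarity. For polygonal images without a crossing, the exponent of $m$ in Theorem 5.1(i) may not be optimal.
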